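\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{pf}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\vspace{2ex}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Exponential Tightness of the Collision Bound in Low Rate
Privacy Amplification for Indecomposable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
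\maketitle

\begin{abstract}
We study how fast the information leaked in privacy amplification can vanish
when the hash function is optimized for a given i.i.d.\ source. Suppose that
the source is finite and indecomposable, i.e., Eve cannot compute any
nonconstant function of the legitimate parties' symbol. We prove that, below a
positive rate given by a single-letter formula, the optimal exponent of the
leaked information equals the optimal exponent of the collision bound. The hash
functions may be nonlinear. For a uniform bit observed through a binary
symmetric channel (BSC), this rate exceeds the expurgation rate. Below it, all
symmetric channels with the same collision entropy have the same optimal
exponent, so Watanabe's reduction from the BSC to the binary erasure channel
(BEC) loses nothing. For linear hash functions, the equality holds for every
binary source with collision entropy strictly between zero and one bit, up to
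the critical rate of the BSC with that entropy. In this case the common value is
the best error exponent of linear codes over a BEC. We do not evaluate the
common exponents in closed form.
\end{abstract}

\section{Introduction}

The last step of a secret key agreement protocol \cite{maurer,ahlswede} is the
privacy amplification \cite{bennett}: the legitimate parties hash a common
string, about which an eavesdropper has partial knowledge, into a shorter key.
We measure the quality of the key by the leaked information, including the
deviation of the key from uniformity \cite{csiszar-narayan}. For an i.i.d.\
source and a key rate below the conditional entropy, this quantity can be made
exponentially small, and the basic problem is to find the best exponent.

Bennett {\em et al.} \cite{bennett} bounded the leaked information through the
collision probability of the key, which is easy to average over a universal $2$
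family \cite{carter}. Hayashi \cite{hayashi} improved the resulting exponent at
high rates. His exponent is optimal above a critical rate
\cite{hayashi-tan,li}. Below that rate, neither his exponent nor the known
converse is tight in general \cite{li}, and the converse is infinite below the
worst case conditional min-entropy. Exact exponents have also been obtained for
universal hashing \cite{regula}, but they do not describe the best function for
a given source.

In channel coding, the random coding exponent is improved at low rates by
expurgation \cite{gallager}. Watanabe \cite{watanabe} found the corresponding
improvement in the privacy amplification of uniform bits. He bounded the
leakage through a binary erasure channel (BEC) by the error probability of a
linear code, and he treated the binary symmetric channel (BSC) by replacing it
with a less noisy BEC. This gives the eavesdropper strictly more information,
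and yet he observed that the resulting exponent agrees with Hayashi's between
the expurgation rate and the critical rate. That observation compares two lower
bounds. It leaves open whether a function designed for the BSC can do better
than every function designed for the BEC.

In this paper, we show that it cannot at any rate where expurgation improves
the exponent, and we explain this by a converse theorem for general sources.
The two channels give the same collision probability for every hash function,
and at low rates the collision probability determines the optimal exponent.

We begin with an arbitrary finite source that is indecomposable. We prove that
every hash function whose leakage is smaller than a suitable negative power of
the number of keys meets the collision bound within a factor $O(n)$. After
expurgating bad key values, we obtain the equality of the two optimal exponents
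below a positive single-letter rate (Corollary \ref{cor:general}). In this range,
the exponent depends on the eavesdropper only through the joint law of two
independent samples from her posterior.

We then compute this rate for the BSC and find that it always exceeds the
expurgation rate. Below it, the BSC, the BEC, and every other symmetric channel
with the same collision entropy have the same optimal exponent (Theorem
\ref{thm:bsc}). For linear functions, a second argument reaches the critical
rate of the BSC, where the collision bound stops being tight. It applies to
every binary source with the same collision entropy, uniform or not, and gives
a converse to Watanabe's bound in terms of the decoding error probability
(Corollary \ref{cor:linear}).

The analogous question in channel coding is whether the union bound is tight.
Barg and McGregor \cite{barg} and Burnashev \cite{burnashev06,burnashev15}
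derived lower bounds of this type for the BSC from the distance distribution of
a code. Samorodnitsky \cite{samorodnitsky} bounded norms of a noisy function by
quantities associated with erasures, with an erasure probability that differs
from the one in Watanabe's reduction. Our proofs use the entropy method of
concentration of measure \cite{ledoux,boucheron}, applied only to the rare event
on which the key is much more likely than it should be. We also use the known
extremality of the BEC and the BSC in the less noisy order
\cite{nair,roozbehani}.

Section \ref{sec:problem} fixes the notation. General sources are treated in
Section \ref{sec:general}, symmetric channels in Section \ref{sec:bsc}, and
linear functions in Section \ref{sec:linear}. Section \ref{sec:conclusion}
lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

Let $(X^n,Z^n)$ be i.i.d.\ with law $P_{XZ}$. Unless stated otherwise, the
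alphabets are finite, the marginals are positive, and $|\cX|\ge2$. Logarithms
are natural, $h$ is the binary entropy function, and $t_+=\max\{t,0\}$.

For a function $f:\cX^n\to\cS$ with $K=|\cS|\ge2$, let $S=f(X^n)$ and
\[
F_s(z^n)=K\Pr\{S=s\mid Z^n=z^n\}.
\]
We write $F_s$ for $F_s(Z^n)$. With $\Phi(t)=t\log t-t+1$, the {\em leaked
information} and the {\em collision bound} are
\begin{align*}
I(f)&=\log K-H(S|Z^n)=\frac1K\sum_s\E\,\Phi(F_s),\\
C(f)&=\frac1K\sum_s\E\,(F_s-1)^2 .
\end{align*}
When $S$ is uniform, as for the full rank linear functions of
\cite{watanabe}, we have $I(f)=I(S;Z^n)$. For general functions the
nonuniformity must be counted, since otherwise a constant function would be
perfect. Expanding the square gives
\begin{equation}
C(f)=K\sum_{f(x^n)=f(\hat x^n)}\ \prod_{i=1}^nG(x_i,\hat x_i)-1,
\qquad
G(x,\hat x)=\sum_z\frac{P_{XZ}(x,z)P_{XZ}(\hat x,z)}{P_Z(z)} .
\label{eq:gram}
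\end{equation}
Thus $C(f)$ depends on the source only through $G$. The collision entropy is
$H_2=-\log\sum_xG(x,x)$.

For $R>0$, define
\[
E(R;X|Z)=\sup\Bigl\{\liminf_{n\to\infty}-\frac1n\log I(f_n):\
\lim_{n\to\infty}\frac1n\log|\cS_n|=R\Bigr\},
\]
and define $E_c(R;X|Z)$ in the same way with $C$ in place of $I$. The value
$+\infty$ is allowed. A public random choice of the function would only average
$I$ and $C$, and so it cannot increase either exponent.

From $\log t\le t-1$ and $\Phi''(t)=1/t$, we have for every $b\ge1$
\begin{equation}
\Phi(t)\le(t-1)^2\le 2b\,\Phi(t)\qquad(0\le t\le b).
\label{eq:quadratic}
\end{equation}
Hence $I(f)\le C(f)\le2K\,I(f)$. By Eq.~(\ref{eq:gram}), the average of $C(f)$
over a universal $2$ family is at most $Ke^{-nH_2}$. Therefore,
\begin{equation}
H_2-R\le E_c(R;X|Z)\le E(R;X|Z)\le E_c(R;X|Z)+R .
\label{eq:easy}
\end{equation}
Our task is to remove the last term $R$.

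Let $\psi(\theta)=-\log\E\,P_{X|Z}(X|Z)^\theta$. The following bounds are known.

\begin{proposition}[\cite{hayashi,hayashi-tan,li}]
\label{prop:known}
We have
\[
\max_{0\le\theta\le1}[\psi(\theta)-\theta R]\le E(R;X|Z)
\le\sup_{\theta\ge0}[\psi(\theta)-\theta R],
\]
and the lower bound is attained within any universal $2$ family. The two bounds
agree at and above the critical rate $\psi'(1)$.
\end{proposition}

\section{Side-Information via General Channel}
\label{sec:general}

For a nonnegative random variable $U$, let
$\Ent(U)=\E[U\log U]-\E[U]\log\E[U]$. We write $\Ent(U|Z)$ for the same
quantity under the conditional law given $Z$. On a product space, $\E_i$ and
$\Ent_i$ refer to the $i$th coordinate, with the other coordinates fixed.

\begin{definition}
The source is {\em indecomposable} if the graph on $\cX$ that joins $x$ and
$\hat x$ when $G(x,\hat x)>0$ is connected. Let $\kappa$ be the smallest
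nonnegative number such that
\begin{equation}
\Ent\bigl(\bar a(Z)^2\bigr)\le\kappa\,\E\bigl[\bar a(Z)\Ent(a(X)|Z)\bigr]
\label{eq:kappa}
\end{equation}
for every $a:\cX\to[0,\infty)$, where $\bar a(Z)=\E[a(X)|Z]$. We also set
\[
H_*=-\log\max_x\frac{G(x,x)}{P_X(x)} .
\]
\end{definition}

Indecomposability means that no nonconstant function of $X$ is also a function
of $Z$, i.e., that the common information of G\'acs and K\"orner \cite{gacs}
vanishes. It holds, for example, for every source of full support.

\begin{lemma}
\label{lem:finite}
For an indecomposable source, $\kappa<\infty$ and $0<H_*\le H_2$.
\end{lemma}
\begin{pf}
Row $x$ of $G$ sums to $P_X(x)$ and has a positive off-diagonal entry, so
$H_*>0$. Summing $G(x,x)\le e^{-H_*}P_X(x)$ gives $H_*\le H_2$.

Both sides of Eq.~(\ref{eq:kappa}) are homogeneous of degree two and vanish for
constant $a$. We may thus assume that $\max a=1$ and $\min a=1-d$ with $d>0$.
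Let $q=|\cX|$, and let $p_0$ be the smallest positive value of $P_{XZ}$. The
variable $\bar a^2$ lies in an interval of length at most $2d$, and
$\E\,\bar a^2\ge(\E\,a)^2\ge p_0^2$. Hence
\[
\Ent(\bar a^2)\le\Var(\bar a^2)/\E\,\bar a^2\le d^2/p_0^2 .
\]
Follow a simple path from a maximizer of $a$ to a minimizer until $a$ first
falls below $1-d/2$. One of these edges $(x,\hat x)$ satisfies $a(x)\ge1/2$ and
$a(x)-a(\hat x)\ge d/(2q)$. Take $z$ with $P_{XZ}(x,z)P_{XZ}(\hat x,z)>0$. Then
$P_Z(z)\ge p_0$ and $\bar a(z)\ge p_0/2$. Since $(t\log t)''\ge1$ on $(0,1]$,
\[
\Ent(a(X)|Z=z)\ge\tfrac12\Var(a(X)|Z=z)\ge p_0^2d^2/(8q^2).
\]
It follows that $\kappa\le16q^2p_0^{-6}$.
\end{pf}

The next lemma bounds the part of a function above a threshold. Its right hand
side involves only the points next to the set where the threshold is exceeded.
This is essential, because that set will have exponentially small probability.

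\begin{lemma}
\label{lem:entropy}
Let $\mu$ be a distribution on a finite set with smallest mass $\mu_*>0$. Let
$U$ be a function of $n$ independent $\mu$-distributed coordinates, with
$0\le U\le B$. For $b\ge1$, suppose that $\cA=\{U>b\}$ has probability $p>0$.
Let $\cA_i$ be the set of points that agree with some point of $\cA$ outside
the $i$th coordinate. Then $\Pr(\cA_i)\le p/\mu_*$, and
\[
\Bigl(\log\frac1p\Bigr)\E\,(U-b)_+
\le\sum_{i=1}^n\E\bigl[\one_{\cA_i}\Ent_i(U)\bigr]
+\frac{np}{\mu_*}\,b\,(1+\log B).
\]
\end{lemma}
\begin{pf}
On $\cA_i$ we have $\E_i\one_{\cA}\ge\mu_*$, which gives the first assertion.
Let $V=(U-b)_+$. Since $V$ vanishes outside $\cA$, Jensen's inequality and the
sub-additivity of entropy for product measures \cite[Ch.~4]{boucheron} give
\[
\Bigl(\log\frac1p\Bigr)\E\,V\le\Ent(V)\le\sum_{i=1}^n\E\,\Ent_i(V).
\]
Outside $\cA_i$, we have $\Ent_i(V)=0$. On $\cA_i$, put $t=\E_iU\in(0,B]$. Then
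\[
\Ent_i(V)=\E_i[t\,\Phi(V/t)]-t\,\Phi(\E_iV/t)\le\E_i[t\,\Phi(V/t)],
\qquad
\Ent_i(U)=\E_i[t\,\Phi(U/t)].
\]
Since $0\le U-V\le b<B$, we have
\[
t\,\Phi(V/t)-t\,\Phi(U/t)=\int_V^U\log\frac tr\,dr
\le\int_0^b\log\frac Br\,dr\le b\,(1+\log B).
\]
Taking expectations over $\cA_i$ and summing over $i$ completes the proof.
\end{pf}

From now on, $c$ denotes a constant that depends only on the source and may
change from line to line. We first consider a single value of the key.

\begin{lemma}
\label{lem:key}
Let the source be indecomposable and $0<\gamma\le1$. For any function $f$ and
any $s\in\cS$ such that $\E\,\Phi(F_s)\le K^{-(\kappa+\gamma)}$, we have
\[
\E\,(F_s-1)^2\le\frac{cn}{\gamma}\,\E\,\Phi(F_s).
\]
\end{lemma}
\begin{pf}
Write $F=F_s$ and $p=\Pr\{F>e\}$. Since $\Phi(t)\ge1$ for $t\ge e$, we have
$p\le\E\,\Phi(F)$. By Eq.~(\ref{eq:quadratic}),
\begin{equation}
\E\,(F-1)^2\le(2e+e^2)\,\E\,\Phi(F)+\E\,(F^2-e^2)_+ .
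\label{eq:split}
\end{equation}
We may assume $p>0$. We apply Lemma \ref{lem:entropy} with $\mu=P_Z$, $U=F^2$,
$b=e^2$, and $B=K^2$.

When $F(z^n)>0$, let
\[
D_i(z^n)=D\bigl(P_{X_i|S=s,Z^n=z^n}\,\big\|\,P_{X|Z=z_i}\bigr),
\]
where $D(\cdot\|\cdot)$ is the relative entropy, and let $D_i(z^n)=0$
otherwise. Given $Z^n=z^n$, the law of $X^n$ is a product measure, and the event
$\{S=s\}$ has probability $F(z^n)/K$. Relative entropy with respect to a product
measure is super-additive. Thus,
\begin{equation}
\sum_{i=1}^nD_i(z^n)\le
D\bigl(P_{X^n|S=s,Z^n=z^n}\,\big\|\,P_{X^n|Z^n=z^n}\bigr)=\log\frac{K}{F(z^n)} .
\label{eq:budget}
\end{equation}

Next, fix $z_j$ for all $j\ne i$, and set
$a(x)=K\Pr\{S=s\mid X_i=x,\ Z_j=z_j\text{ for }j\ne i\}$. Then
$F(z^n)=\bar a(z_i)$. If this is positive, the law of $X_i$ given $S=s$ and
$Z^n=z^n$ is $a(x)P_{X|Z}(x|z_i)/\bar a(z_i)$. In all cases,
$FD_i=\Ent(a(X)|Z=z_i)$, and Eq.~(\ref{eq:kappa}) becomes
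\[
\Ent_i(F^2)\le\kappa\,\E_i[F^2D_i].
\]
The event $\cA_i$ does not depend on the $i$th coordinate, and
$\cA'=\bigcup_i\cA_i$ has probability at most $np/\mu_*$. Using
Eq.~(\ref{eq:budget}) and $-t^2\log t\le1$, we obtain
\begin{align*}
\sum_{i=1}^n\E\bigl[\one_{\cA_i}\Ent_i(F^2)\bigr]
&\le\kappa\,\E\bigl[\one_{\cA'}(F^2\log K+1)\bigr]\\
&\le\kappa(\log K)\,\E\,(F^2-e^2)_++\frac{\kappa np}{\mu_*}(e^2\log K+1).
\end{align*}
By assumption, $\log(1/p)\ge(\kappa+\gamma)\log K$. Since $K\ge2$, Lemma
\ref{lem:entropy} yields
\[
\gamma(\log K)\,\E\,(F^2-e^2)_+\le c\,np\log K .
\]
Together with Eq.~(\ref{eq:split}), this proves the lemma.
\end{pf}

A function with small leakage may still have a few key values that violate the
assumption of Lemma \ref{lem:key}. The second part of the following theorem
expurgates them.

\begin{theorem}
\label{thm:general}
Let the source be indecomposable, let $0<\gamma\le1$, and let $f$ be any
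function with $K$ key values.
\begin{enumerate}
\item If $I(f)\le K^{-(1+\kappa+\gamma)}$, then
$I(f)\le C(f)\le(cn/\gamma)\,I(f)$.
\item If $I(f)\le\frac12K^{-(\kappa+\gamma)}$ and
$K^{1+\kappa+\gamma}\le e^{nH_*}$, then there is a function $f'$ on $\cX^n$ with
$K'$ key values, $K/2\le K'\le K$, such that $C(f')\le(cn/\gamma)\,I(f)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Call $s$ {\em good} if $\E\,\Phi(F_s)\le K^{-(\kappa+\gamma)}$, and {\em bad}
otherwise. In the first case every $s$ is good, because
$\E\,\Phi(F_s)\le K\,I(f)$. The assertion follows by averaging Lemma
\ref{lem:key} over $s$.

In the second case, the fraction of bad values is at most
$K^{\kappa+\gamma}I(f)\le1/2$ by Markov's inequality. Let $K'$ be the number of
good values, and let $\cB$ be the set of $x^n$ such that $f(x^n)$ is bad. Since
$t\le\Phi(t)+e-1$ for all $t\ge0$,
\begin{equation}
\Pr\{X^n\in\cB\}=\frac1K\sum_{s\ \mathrm{bad}}\E\,F_s
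\le3K^{\kappa+\gamma}I(f).
\label{eq:bad}
\end{equation}
Let $f'=f$ outside $\cB$, and map each point of $\cB$ independently to a
uniformly chosen good value. The key alphabet of $f'$ is the set of good
values. For good $s$,
\[
F'_s(z^n)=\frac{K'}{K}F_s(z^n)
+K'\sum_{x^n\in\cB}\one[f'(x^n)=s]\,P_{X|Z}^n(x^n|z^n).
\]
Let $\bar F$ be the average of $F_s$ over the good values, so that
$\Pr\{X^n\in\cB\mid Z^n\}=1-(K'/K)\bar F$. For fixed $z^n$, the mean of
$F'_s-1$ over the random assignment is therefore $(K'/K)(F_s-\bar F)$, and its
variance is at most $K'\sum_{x^n\in\cB}P_{X|Z}^n(x^n|z^n)^2$. Moreover,
\[
\sum_{s\ \mathrm{good}}(F_s-\bar F)^2\le\sum_{s\ \mathrm{good}}(F_s-1)^2,
\qquad
\E\,P_{X|Z}^n(x^n|Z^n)^2=\prod_{i=1}^nG(x_i,x_i)\le e^{-nH_*}P_X^n(x^n).
\]
Hence the average of $C(f')$ over the assignment is at most
\[
\frac2K\sum_{s\ \mathrm{good}}\E\,(F_s-1)^2+Ke^{-nH_*}\Pr\{X^n\in\cB\}.
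\]
The first term is at most $(cn/\gamma)I(f)$ by Lemma \ref{lem:key}. The second
is at most $3I(f)$ by Eq.~(\ref{eq:bad}). Some assignment is at least as good as
the average.
\end{pf}

\begin{corollary}
\label{cor:general}
For every finite indecomposable source,
\[
E(R;X|Z)=E_c(R;X|Z)\qquad\text{for }0<R<\frac{H_*}{1+\kappa},
\]
and this interval is not empty.
\end{corollary}
\begin{pf}
The interval is not empty by Lemma \ref{lem:finite}. Choose $\gamma\in(0,1]$
with $(1+\kappa+\gamma)R<H_*$. Consider a sequence $f_n$ of rate $R$ whose
leaked information has exponent $\alpha$. If $\alpha\le H_2-R$, then
$\alpha\le E_c(R;X|Z)$ by Eq.~(\ref{eq:easy}). Otherwise,
$\alpha>H_*-R>(\kappa+\gamma)R$, and the second part of Theorem
\ref{thm:general} applies for all large $n$. It gives a sequence $f_n'$ of rate
$R$ whose collision bound has exponent at least $\alpha$. Thus $E\le E_c$, and
the reverse inequality is in Eq.~(\ref{eq:easy}).
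\end{pf}

\begin{remark}
The first part of Theorem \ref{thm:general} fails, whatever finite number
replaces $\kappa$, for every decomposable source with $H(X|Z)>0$. For such a
source, $H_2>0$, and some event of probability $q\in(0,1)$ is determined both by
$X$ and by $Z$. Take $K=\lceil e^{\sqrt n}\rceil$ and a function with
$I(f)\le Ke^{-nH_2}$. Redefine it to be constant when that event occurs in each
of the first $l=\lceil n^{2/3}\rceil$ positions. For large $n$, the new function
has $I(f)\le2q^l\log K$, which is below any fixed power of $1/K$, whereas
$C(f)\ge q^l(K-1)$.
\end{remark}

\section{Side-Information via Binary Symmetric Channel}
\label{sec:bsc}

In this section $X$ is a uniform bit. We call the side-information
{\em symmetric} if $Z=(T,Y)$, where $T\in[0,1]$ is independent of $X$ and, given
$T$, the bit $Y$ is the output of BSC($(1-T)/2$) with input $X$. The law of $T$
need not be discrete, so this covers every binary-input output-symmetric
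channel. We set
\[
\eta=\E\,T^2,\qquad\rho=\sqrt\eta,\qquad\varepsilon=\frac{1-\rho}2,
\]
and assume $0<\eta<1$. The collision entropy is $H_2=\log\frac2{1+\eta}$. The
constant $T=\rho$ gives BSC($\varepsilon$). The choice $T\in\{0,1\}$ gives the
BEC with erasure probability $1-\eta=4\varepsilon(1-\varepsilon)$, which is the
channel in the reduction of \cite{watanabe}. We denote the leaked information
for these two channels by $I_{\mathrm{BSC}}$ and $I_{\mathrm{BEC}}$.

We will use the even and odd parts of $\ell(v)=(1+v)\log(1+v)$ on $[-1,1]$:
\begin{equation}
\ell_0(v)=\sum_{m\ge1}\frac{v^{2m}}{2m(2m-1)},\qquad
\ell_1(v)=v-\sum_{m\ge2}\frac{v^{2m-1}}{(2m-1)(2m-2)} .
\label{eq:series}
\end{equation}

The following comparison is a form of the extremality in the less noisy order
\cite{nair,roozbehani}. We include the short proof.

\begin{lemma}
\label{lem:compare}
For symmetric side-information and every function $f$, the value $C(f)$ depends
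on the channel only through $\eta$, and
\[
I_{\mathrm{BSC}}(f)\le I(f)\le I_{\mathrm{BEC}}(f)\le C(f).
\]
\end{lemma}
\begin{pf}
The vector $Y^n$ is uniform and independent of $T^n$. Fix $s$ and all $Z_j$
with $j\ne i$. Then $F_s=A(1+(-1)^{Y_i}\beta T_i)$ for some $A\ge0$ and
$|\beta|\le1$ that do not depend on $Z_i$. The average of $(F_s-1)^2$ over $Y_i$
is affine in $T_i^2$. The average of $\Phi(F_s)$ is
$\Phi(A)+A\,\ell_0(\beta T_i)$, which is convex in $T_i^2$ by
Eq.~(\ref{eq:series}). Among the laws on $[0,1]$ with mean $\eta$, the
expectation of a convex function is smallest for the point mass and largest for
the law on $\{0,1\}$. It remains to replace the channels one coordinate at a
time.
\end{pf}

\begin{lemma}
\label{lem:kappa}
For BSC($\varepsilon$), we have $H_*=H_2$ and $\kappa\le4\eta/(1-\eta)$.
\end{lemma}
\begin{pf}
The first assertion follows from symmetry. Represent $X$ and $Z$ by signs. By
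homogeneity, it suffices to consider $a(x)=1+\beta x$ with $|\beta|\le1$, for
which $\bar a(z)=1+\beta\rho z$. The two-point logarithmic Sobolev inequality
\cite{gross} states that $\Ent((1+vZ)^2)\le2v^2$ for a uniform sign $Z$. Thus
$\Ent(\bar a(Z)^2)\le2\eta\beta^2$. On the other hand,
\[
\Ent(a(X)|Z=z)=\ell_0(\beta)+\rho z\,\ell_1(\beta)
-\ell_0(\beta\rho)-z\,\ell_1(\beta\rho).
\]
Multiplying by $\bar a(z)$, averaging, and using Eq.~(\ref{eq:series}), we get
\begin{align*}
\E\bigl[\bar a(Z)\Ent(a(X)|Z)\bigr]
&=\ell_0(\beta)-\ell_0(\beta\rho)+\beta\eta\,\ell_1(\beta)
-\beta\rho\,\ell_1(\beta\rho)\\
&=\frac{1-\eta}2\beta^2
+\sum_{m\ge2}\frac{\beta^{2m}}{2(2m-1)}\int_\eta^1r^{m-2}(r-\eta)\,dr
\ \ge\ \frac{1-\eta}2\beta^2 .
\end{align*}
The ratio of the two bounds is $4\eta/(1-\eta)$.
\end{pf}

The exponent obtained in \cite{watanabe} for the BSC and the BEC is
\[
E_x(R,\eta)=\max_{\theta\ge1}\theta\bigl[\log2-R-\log(1+\eta^{1/\theta})\bigr].
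\]
It is larger than $H_2-R$ exactly when $R$ is below the expurgation rate
$R_x(\eta)=\log2-h\bigl(\frac{\eta}{1+\eta}\bigr)$. By Lemma \ref{lem:compare},
we may write $E_c(R,\eta)$ for $E_c(R;X|Z)$.

\begin{theorem}
\label{thm:bsc}
Let $X$ be a uniform bit with symmetric side-information, $0<\eta<1$, and
\[
R_1(\eta)=\frac{1-\eta}{1+3\eta}\log\frac2{1+\eta}.
\]
Then $R_1(\eta)>R_x(\eta)$, and
\[
E(R;X|Z)=E_c(R,\eta)\qquad\text{for }0<R<R_1(\eta).
\]
In particular, BSC($\varepsilon$) and BEC($4\varepsilon(1-\varepsilon)$) have
the same optimal exponent at these rates.
\end{theorem}
\begin{pf}
For the BSC, the equality follows from Corollary \ref{cor:general} and Lemma
\ref{lem:kappa}. By Lemma \ref{lem:compare}, the exponent of any other symmetric
channel lies between $E_c(R,\eta)$ and the exponent of the BSC.

To compare the rates, put $\zeta=(1-\eta)/(1+\eta)$. Then
$R_x=\ell_0(\zeta)$ and $R_1=\frac{\zeta}{2-\zeta}\log(1+\zeta)$. Collecting the
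logarithms gives
\[
\frac{2(2-\zeta)}{1-\zeta}(R_1-R_x)
=-2\log(1-\zeta^2)-\zeta\log\frac{1+\zeta}{1-\zeta}
=2\sum_{m\ge1}\Bigl(\frac1m-\frac1{2m-1}\Bigr)\zeta^{2m},
\]
which is positive.
\end{pf}

Note that $R_1(\eta)\to\log2$ as $\eta\to0$. Thus, for very noisy channels,
Theorem \ref{thm:bsc} covers all rates outside an interval of length $O(\eta)$.

Since $C(f)$ is a quadratic form, Fourier analysis now gives explicit converse
bounds for nonlinear functions. As an example, we adapt the proof in
\cite{friedman,navon} of the first linear programming bound \cite{mrrw}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:bsc}, let $0<R<R_1(\eta)$, and let
$\xi\in(0,1/2)$ satisfy $h(\xi)=R$. Then
\[
E_x(R,\eta)\le E(R;X|Z)\le
\Bigl(\frac12-\sqrt{\xi(1-\xi)}\Bigr)\log\frac1\eta .
\]
\end{corollary}
\begin{pf}
The lower bound follows from \cite{watanabe} and Lemma \ref{lem:compare}. For
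the upper bound, it suffices to bound $E_c(R,\eta)$ for the BSC. Fix
$0<\xi'<\xi$. By \cite{friedman,navon}, there is a distribution $\varphi$
supported on the Hamming ball of radius $\xi'n$ such that
$\sum_i\varphi(v+e_i)\ge(n-2d)\varphi(v)$ for all $v\in\mathbf F_2^n$. Here the
$e_i$ are the unit vectors, and $d/n\to\frac12-\sqrt{\xi'(1-\xi')}$.

Let $f$ belong to a sequence of rate $R$. We show that
$C(f)\ge\min\{1/4,\eta^{d+1}\}$ for large $n$. Assume $C(f)\le1/4$, choose $s$
with $\E(F_s-1)^2\le C(f)$, and set $a=K\one_{f^{-1}(s)}$. With
$\hat a(w)=\E[a(X^n)(-1)^{w\cdot X^n}]$ and Hamming weight $|w|$, Parseval's
identity gives
\[
\E\,(F_s-1)^2=(\hat a(0)-1)^2+\sum_{w\ne0}\eta^{|w|}\hat a(w)^2 .
\]
In particular, $1/2\le\hat a(0)\le3/2$. Let $u(x)=\sum_v\varphi(v)a(x+v)$. Then
$|\hat u|\le|\hat a|$ and $\hat u(0)=\hat a(0)$. The support of $u$ has
probability at most $e^{nh(\xi')}\hat a(0)/K$. By the Cauchy--Schwarz
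inequality, $\E\,u^2\ge\frac12Ke^{-nh(\xi')}$, which grows exponentially.

We also have $\sum_iu(x+e_i)\ge(n-2d)u(x)$. Multiplying by $u(x)$ and averaging,
we find $\sum_w|w|\hat u(w)^2\le d\,\E\,u^2$. Hence, by Markov's inequality,
\[
\sum_{1\le|w|\le d+1}\hat a(w)^2\ge\frac{\E\,u^2}{d+1}-\frac94\ge1
\]
for large $n$, and so $C(f)\ge\eta^{d+1}$. Finally, let $\xi'\uparrow\xi$.
\end{pf}

\section{Linear Functions of Binary Sources}
\label{sec:linear}

In this section $\cX=\mathbf F_2$, but $X$ need not be uniform and the
side-information need not be symmetric. Let $T=|2P_{X|Z}(0|Z)-1|$, and define
$\eta=\E\,T^2=2e^{-H_2}-1$, $\rho$, and $\varepsilon$ as before. We assume
$0<\eta<1$, i.e., $0<H_2<\log2$. The function is $x^n\mapsto x^nM^{\mathsf T}$
for a $k\times n$ binary matrix $M$ with $1\le k\le n$. We write $I(M)$ and
$C(M)$, and we denote by $E^{\mathrm{lin}}$ and $E_c^{\mathrm{lin}}$ the
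exponents optimized over matrices. Since uniformly random matrices form a
universal $2$ family, Eq.~(\ref{eq:easy}) also holds for these exponents.

Given $Z^n$, the vector $X^n$ is a known vector plus independent noise bits with
biases $T_1,\dots,T_n$. The known vector only translates the key. Thus $I(M)$
and $C(M)$ are the same as for the symmetric source with the same law of $T$,
and Lemma \ref{lem:compare} applies. By Parseval's identity,
\[
C(M)=\sum_{v\in\mathbf F_2^k\setminus\{0\}}\eta^{|vM|}.
\]

Let $R_{cr}(\eta)$ be the critical rate of BSC($\varepsilon$), and let
$E_{cr}(\eta)=H_2-R_{cr}(\eta)$. If $\tau$ is a random sign with mean $\rho$,
then $P_{X|Z}(X|Z)$ for the BSC is distributed as $(1+\rho\tau)/2$.
Differentiating $\psi$ at $\theta=1$, we obtain
\begin{equation}
E_{cr}(\eta)=\frac{\Ent(1+\rho\tau)}{1+\eta}.
\label{eq:ecr}
\end{equation}
The following inequality takes the place of Eq.~(\ref{eq:kappa}).

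\begin{lemma}
\label{lem:local}
Let $\sigma$ and $\tau$ be independent signs with means $\beta\in[-1,1]$ and
$\rho$, and let $L=1+\beta\rho\sigma\tau$. Then
\[
\E\,\Ent(L|\sigma)\le E_{cr}(\eta)\,\E\,L .
\]
\end{lemma}
\begin{pf}
We have $\E[L|\sigma]=1+\beta\eta\sigma$ and $\E\,L=1+\beta^2\eta$. The left
hand side is
\[
\Delta(\beta)=\ell_0(\beta\rho)+\beta\rho\,\ell_1(\beta\rho)
-\ell_0(\beta\eta)-\beta\,\ell_1(\beta\eta).
\]
This is a power series in $t=\beta^2$. By Eq.~(\ref{eq:series}), the coefficient
of $t^m$ for $m\ge2$ is
\[
\frac{\eta^m}{2(2m-1)}\int_\eta^1r^{m-2}(r-1)\,dr\le0 .
\]
Hence $\Delta-E_{cr}(\eta)(1+\eta t)$ is concave in $t\in[0,1]$. It vanishes at
$t=1$ by Eq.~(\ref{eq:ecr}). It therefore suffices to show that its derivative
at $t=1$ is nonnegative, i.e., that $(1+\eta)\Delta'(1)\ge2\eta\Delta(1)$, where
the prime denotes differentiation in $\beta$. Using
$\ell_0'(v)+v\ell_1'(v)=\ell_1(v)+v$, we find
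\begin{align*}
\Delta(1)&=\ell_0(\rho)+\rho\,\ell_1(\rho)-(1+\eta)\log(1+\eta),\\
\Delta'(1)&=2\rho\,\ell_1(\rho)-\ell_1(\eta)-\eta\log(1+\eta).
\end{align*}
The identity $\ell_1(v)-v\ell_0(v)=(1-v^2)\artanh v$ now gives
\[
(1+\eta)\Delta'(1)-2\eta\Delta(1)
=(1-\eta)\bigl[2\rho\artanh\rho-(1+\eta)\artanh\eta\bigr].
\]
This is nonnegative, because $\artanh(\rho^2)\le\rho\artanh\rho$ by convexity.
\end{pf}

\begin{theorem}
\label{thm:linear}
Consider a binary source with $0<\eta<1$, and let $0<\gamma\le1$. Every matrix
$M$ with $I(M)\le e^{-n(E_{cr}(\eta)+\gamma)}$ satisfies
\[
I(M)\le C(M)\le\frac{cn}\gamma\,I(M),
\]
where $c$ depends only on $\eta$.
\end{theorem}
\begin{pf}
By Lemma \ref{lem:compare}, it suffices to treat BSC($\varepsilon$). Let $N^n$
be the noise vector, and let
\[
F(s)=2^k\Pr\{N^nM^{\mathsf T}=s\},\qquad U=F(N^nM^{\mathsf T}).
\]
Then $I(M)=2^{-k}\sum_s\Phi(F(s))$ and $C(M)=2^{-k}\sum_s(F(s)-1)^2$. Since
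$\Phi(t)\ge t$ for $t\ge e^2$, we have
\[
p:=\Pr\{U>e^2\}=2^{-k}\sum_sF(s)\one[F(s)>e^2]\le I(M).
\]
By Eq.~(\ref{eq:quadratic}),
\begin{equation}
C(M)\le2e^2I(M)+\E\bigl[U\one[U>e^2]\bigr]\le3e^2I(M)+\E\,(U-e^2)_+ .
\label{eq:split-linear}
\end{equation}
We may assume $p>0$. This time we apply Lemma \ref{lem:entropy} to the noise
coordinates, with $\mu_*=\varepsilon$, $b=e^2$, and $B=2^n$. We claim that
\begin{equation}
\E\bigl[\one_{\cA_i}\Ent_i(U)\bigr]\le E_{cr}(\eta)\,\E\bigl[\one_{\cA_i}U\bigr].
\label{eq:claim}
\end{equation}

Let $m_1,\dots,m_n\in\mathbf F_2^k$ be the columns of $M$. If $m_i=0$, the left
hand side vanishes. Otherwise, let $J=\sum_{l\ne i}N_lm_l$, and condition on the
coset $\{j,j+m_i\}$ that contains $J$. This coset determines whether $\cA_i$
occurs, since $\cA_i$ is the event $\max\{F(J),F(J+m_i)\}>e^2$. Write
\[
2^k\Pr\{J=j\}=A(1+\beta),\qquad2^k\Pr\{J=j+m_i\}=A(1-\beta).
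\]
Then $F(j)=A(1+\beta\rho)$ and $F(j+m_i)=A(1-\beta\rho)$. Set $\sigma=1$ if
$J=j$ and $\sigma=-1$ otherwise, and set $\tau=(-1)^{N_i}$. Given the coset,
these signs are independent with means $\beta$ and $\rho$, and
$U=A(1+\beta\rho\sigma\tau)$. Lemma \ref{lem:local}, averaged over the cosets in
$\cA_i$, proves Eq.~(\ref{eq:claim}).

Now $\E[\one_{\cA_i}U]\le\E\,(U-e^2)_++e^2p/\varepsilon$, and
$\log(1/p)\ge n(E_{cr}(\eta)+\gamma)$. Thus Lemma \ref{lem:entropy} gives
\[
\gamma\,\E\,(U-e^2)_+\le\frac{e^2p}\varepsilon\bigl(E_{cr}(\eta)+1+n\log2\bigr).
\]
Substituting this into Eq.~(\ref{eq:split-linear}) completes the proof.
\end{pf}

Let $P_{ML}(M,\eta)$ be the maximum likelihood decoding error probability of the
code generated by $M$ over the BEC with erasure probability $\eta$, where ties
count as errors. Let $E_{ML}(R,\eta)$ be its best exponent over sequences of
matrices of rate $R$.

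\begin{corollary}
\label{cor:linear}
For every binary source with $0<\eta<1$ and every $0<R\le R_{cr}(\eta)$,
\[
E^{\mathrm{lin}}(R;X|Z)=E_c^{\mathrm{lin}}(R,\eta)=E_{ML}(R,\eta).
\]
\end{corollary}
\begin{pf}
Theorem \ref{thm:linear} gives
$E^{\mathrm{lin}}\le\max\{E_{cr}(\eta),E_c^{\mathrm{lin}}\}$. For
$R\le R_{cr}(\eta)$, we have
$E_{cr}(\eta)\le H_2-R\le E_c^{\mathrm{lin}}\le E^{\mathrm{lin}}$. This proves
the first equality for all binary sources, including the BEC.

For the BEC, let $\mathcal J$ be the set of positions erased for Eve, and let
$M_{\mathcal J}$ consist of the corresponding columns. Then
$I_{\mathrm{BEC}}(M)=\E[k-\operatorname{rank}M_{\mathcal J}]\log2$. As observed
in \cite{watanabe}, $\mathcal J$ has the law of the set of unerased positions of
BEC($\eta$), so that $P_{ML}(M,\eta)=\Pr\{\operatorname{rank}M_{\mathcal J}<k\}$.
Hence
\[
(\log2)\,P_{ML}(M,\eta)\le I_{\mathrm{BEC}}(M)\le nP_{ML}(M,\eta),
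\]
which proves the second equality.
\end{pf}

\begin{remark}
The range in Corollary \ref{cor:linear} cannot be enlarged for the BSC. Let
$R_{cr}(\eta)<R<h(\varepsilon)$. Restricting $v$ to a random subspace of
dimension $k'$ multiplies $C(M)$ by at most $2^{k'-k}$ on average. Thus
$E_c^{\mathrm{lin}}(R,\eta)+R$ is nonincreasing in $R$. By Proposition
\ref{prop:known}, it is at most $H_2$ at $R_{cr}(\eta)$. Consequently,
$E_c^{\mathrm{lin}}(R,\eta)\le H_2-R$, whereas the lower bound of Proposition
\ref{prop:known} gives $E^{\mathrm{lin}}(R;X|Z)>H_2-R$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For finite indecomposable sources, we showed that minimizing the leaked
information at low rates is exponentially equivalent to minimizing the quadratic
form in Eq.~(\ref{eq:gram}). For uniform bits, this makes the reduction from the
BSC to the BEC exact for arbitrary functions on an interval that contains all
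positive rates up to the expurgation rate, and for linear functions up to the
critical rate of the BSC.

Three questions remain. First, we have not proved the equality for nonlinear
functions between $R_1(\eta)$ and $R_{cr}(\eta)$. For $\varepsilon=0.25$, for
example, $R_x\approx0.193$, $R_1\approx0.201$, and $R_{cr}\approx0.398$ nats.
Second, we have not shown that the common exponent equals $E_x(R,\eta)$. For
linear functions, Corollary \ref{cor:linear} shows that this is the same as
asking whether the expurgation exponent is optimal for linear codes over the
BEC. Third, our proofs condition on the eavesdropper's observation or on the
noise, and so they do not apply to quantum side-information.

\end{document}
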